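# An adaptive perturbation BFGS method for finding second-order stationary points of smooth nonconvex unconstrained optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The global convergence theorem for the adaptive projection BFGS method of Yuan et al. (Numer. Algorithms, 2023) gives only $\liminf\|g_j\|=0$, so it does not exclude saddle points. We propose a safeguarded BFGS method in which the projection is replaced by an occasional small random displacement. The step size may be any weak Wolfe-Powell step below an adaptive bound, or the bound itself if it gives sufficient decrease. For an objective with a bounded level set and any nonstationary starting point, we prove the following. ① If the objective is continuously differentiable, the whole gradient sequence tends to zero. ② If its Hessian is Hölder continuous on bounded sets, then with probability one every accumulation point is second-order stationary. This excludes degenerate and nonisolated strict saddles, and neither convergence of the iterates nor boundedness of the matrices is assumed. ③ If, in addition, an accumulation point has a positive definite Hessian and the unit step is tried first, the convergence is Q-superlinear. For objectives that are bounded below and have Lipschitz gradient and Hessian, a finite version reaches, with high probability, a point with gradient norm $O(\epsilon)$ and least Hessian eigenvalue at least $-\tilde O(n^{1/4}\epsilon^{1/2})$ in $\tilde O(\epsilon^{-2})$ iterations. Neither version uses Hessians or eigenvalue computations.

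**Keywords** BFGS method · Nonconvex functions · Global convergence · Strict saddle points · Iteration complexity

## 1 Introduction

We study the problem

$$\min\{\varphi(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $\varphi$ is continuously differentiable and possibly nonconvex. Its gradient is $g$, its Hessian (when it exists) is $G$, and $\varphi_j=\varphi(x_j)$, $g_j=g(x_j)$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. A stationary point $x$ is *second-order stationary* if $G(x)\succeq0$, and a *strict saddle* otherwise. The notation $\tilde O$ hides logarithmic factors.

From a point $x$ with gradient $p$, the BFGS method moves along $d=-B^{-1}p$, where $B\succ0$. With the step $s=\alpha d$ and the gradient difference $y$, the new matrix is

$$\widehat B=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},\tag{1.2}$$

which is positive definite when $s^Ty>0$. The step size is usually chosen by the weak Wolfe-Powell (WWP) conditions

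$$\varphi(x+\alpha d)\le\varphi(x)+\zeta_1\alpha p^Td,\tag{1.3}$$

$$g(x+\alpha d)^Td\ge\zeta_2p^Td,\tag{1.4}$$

where $0<\zeta_1<1/2$ and $\zeta_1<\zeta_2<1$.

Powell [17] established global convergence for convex functions. Without convexity the method can fail [3, 5]. Li and Fukushima restored convergence by modifying [11] or skipping [12] the update, and Yuan et al. [20, 21] proposed projection steps. Mannel [13] obtained $\|g_j\|\to0$ for a limited memory method under continuity of the gradient alone. Further recent quasi-Newton methods for nonconvex problems appear in [7, 18, 19]. The global guarantees in these works concern first-order stationarity.

Gradient methods are known to avoid strict saddles under random initialization with suitable step sizes [10, 15], or under random perturbations [6, 8, 9, 16]. Line search methods that use the exact Hessian can avoid them too [22]. These arguments do not carry over to BFGS. Its matrix is positive definite and depends on the whole trajectory, and a WWP step need not depend continuously on the iterate.

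In this paper we show that the BFGS iteration itself amplifies the unstable part of the gradient, whatever the step size. This leads to two results for which we know no counterpart in the literature on BFGS methods with Wolfe steps. ① For a locally Hölder continuous Hessian and a bounded level set, almost surely no accumulation point of our method is a strict saddle (Theorem 2), while the superlinear rate is retained (Theorem 3). ② Under the usual Lipschitz assumptions, a finite version has a polynomial iteration bound for approximate second-order stationarity (Theorem 4).

Section 2 gives the motivation and the algorithm, and Section 3 its convergence analysis. Section 4 treats complexity, Section 5 gives an application, and Section 6 concludes.

## 2 Motivation and algorithm

The method APT-BFGS of [21] computes a WWP point $V_j=x_j+\alpha_jd_j$. It accepts this point if $j$ lies in the set

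$$SD=\{j\mid g_j^Td_j\le-\rho\alpha_j\|d_j\|^2\|g_j\|^a\},$$

where $\rho>0$ and $a$ are parameters. Otherwise it takes $x_{j+1}=x_j+P_jy_j/\|y_j\|^2$, where $y_j=g(V_j)-g_j$ and $P_j>0$. Theorem 1 of [21] gives $\liminf\|g_j\|=0$ for a bounded level set under three further hypotheses:

1. $SD$ is infinite.
2. The projected point gives sufficient decrease.
3. $\|g(x)-g(x')\|$ is of the same order as $\|x-x'\|$. The proof uses both an upper and a lower bound.

The third hypothesis is restrictive. If the lower bound holds for all pairs and $\varphi\in C^2$, then $G$ is everywhere nonsingular and so has constant inertia. Since $\varphi$ has a minimizer, it is then convex. The second hypothesis can fail even on convex problems.

**Example 1** For $\theta>0$, let $\varphi(u,v)=\theta(u^2+3v^2)/2$, $x_0=\theta^{-1}(2,1/3)^T$ and $B_0=\begin{pmatrix}5&3\\3&2\end{pmatrix}$. Then $g_0=(2,1)^T$, $d_0=(-1,1)^T$ and $y_0=\alpha_0\theta(-1,3)^T$. Condition (1.4) forces $\alpha_0\ge(1-\zeta_2)/(4\theta)$, so for small $\theta$ every WWP step has $0\notin SD$. Since $g_0^Ty_0>0$, convexity gives $\varphi(x_1)>\varphi(x_0)$.

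We therefore keep the two-case structure of [21] but change the second case. The first ingredient is a safeguarded step. For $\kappa\ge2$, let

$$\mathcal M(\kappa)=\{B\succ0\mid \|B-I\|_F\le\kappa-1,\ \|B^{-1}-I\|_F\le\kappa-1\}.$$

Every $B\in\mathcal M(\kappa)$ satisfies $\kappa^{-1}I\preceq B\preceq\kappa I$.

**Basic step with bound $\kappa$.** Let $f\in C^1$, $B\in\mathcal M(\kappa)$, $p=\nabla f(x)\neq0$ and $d=-B^{-1}p$. Choose any $\alpha\in(0,\kappa]$ that satisfies (1.3) for $f$ and either satisfies (1.4) for $f$ or equals $\kappa$. Put $s=\alpha d$, $x_+=x+s$, $p_+=\nabla f(x_+)$ and $y=p_+-p$. Set $B_+=\widehat B$ if $s^Ty>0$ and $\widehat B\in\mathcal M(\kappa)$, and $B_+=B$ otherwise. If $p=0$, the step leaves $(x,B)$ unchanged.

Skipping updates goes back to [12], and an upper bound on the step size is standard [14]. We let $\kappa$ grow as the gradient decreases, in the spirit of [13]. The second ingredient is an occasional random displacement, an idea taken from perturbed gradient descent [8]. Given constants $\kappa_*\ge2$, $\sigma_*>0$ and $N_*\ge1$, define for $r>0$

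$$\ell(r)=\max\{1,\ln(1/r)\},\quad K(r)=\kappa_*\ell(r),\quad \sigma(r)=\sigma_*r\exp(-\sqrt{\ell(r)}),\quad N(r)=N_*+r^{-1/2}.$$

---

**Algorithm 1** Adaptive perturbation BFGS algorithm (AP-BFGS)

**step 1:** Choose $x_0$ with $g_0\ne0$ and $B_0\in\mathcal M(\kappa_*)$. Set the level $r_0=\|g_0\|$, the counter $m_0=0$, and $j=0$.

**step 2:** If $g_j=0$, stop.

**step 3:** Put $\kappa_j=K(r_j)$. Compute $d_j,\alpha_j,s_j,y_j$ as in a basic step for $\varphi$ from $(x_j,B_j)$ with bound $\kappa_j$. Let $V_j=x_j+s_j$.

**step 4 (Case (a)):** If $0<\|g(V_j)\|\le2r_j$ and $m_j<N(r_j)$, set $x_{j+1}=V_j$, $r_{j+1}=r_j$, $m_{j+1}=m_j+1$, and go to step 6.

**step 5 (Case (b)):** Otherwise set $r_{j+1}=\max\{\|g_j\|,\|g(V_j)\|\}$ and $m_{j+1}=0$. Draw $u_j$ uniformly from the unit ball, independently of the past. Set $x_{j+1}=V_j+2^{-i}\sigma(r_{j+1})u_j$, where $i\ge0$ is the least integer for which

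$$\varphi(x_{j+1})\le\varphi_j+\tfrac12\zeta_1\alpha_jg_j^Td_j,\qquad\|g(x_{j+1})\|\le2r_{j+1}.\tag{2.1}$$

**step 6:** Let $B_{j+1}$ be the first of $\widehat B_{j+1},B_j,I$ that lies in $\mathcal M(K(r_{j+1}))$. Here $\widehat B_{j+1}$ is given by (1.2) and is omitted if $s_j^Ty_j\le0$.

**step 7:** Increase $j$ by one and go to step 2.

---

If both $B_j$ and $B_j^{-1}$ are stored, the matrix operations cost $O(n^2)$ per iteration. In Case (a), the iteration is exactly a basic step. Throughout the paper, step sizes may be selected by any measurable rule based on the past, including past random draws.

## 3 Global convergence of AP-BFGS

We first prove first-order convergence, then exclude strict saddles, and finally obtain the rate.

**Assumption 1** The function $\varphi$ is continuously differentiable, and $S_0=\{x\mid\varphi(x)\le\varphi(x_0)\}$ is bounded.

**Lemma 1** *A basic step exists, and it satisfies*

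$$\|d\|^2\le\kappa|p^Td|,\quad\|p\|^2\le\kappa|p^Td|,\quad\|s\|\le\kappa^2\|p\|,\quad\|s\|^2\le\kappa^2\alpha|p^Td|.\tag{3.1}$$

*If $\|y\|\le L\|s\|$ with $L\ge1$, and $c_0=(1-\zeta_2)/L$, then*

$$\alpha\ge c_0/\kappa,\qquad\alpha|p^Td|\ge c_0\|p\|^2/\kappa^2.\tag{3.2}$$

*Proof* Let $q(\alpha)=f(x+\alpha d)-f(x)-\zeta_1\alpha p^Td$. If $q(\kappa)\le0$, take $\alpha=\kappa$. Otherwise, since $q'(0)<0$, a minimizer of $q$ on $[0,\kappa]$ is interior. There $q<0$ and $q'=0$, so both WWP conditions hold.

The bounds (3.1) follow from $|p^Td|=d^TBd$, $\kappa^{-1}I\preceq B\preceq\kappa I$ and $\alpha\le\kappa$. If (1.4) holds, then $(1-\zeta_2)|p^Td|\le y^Td\le L\alpha\kappa|p^Td|$, so $\alpha\ge c_0/\kappa$. The same bound is clear when $\alpha=\kappa$. Together with (3.1), it gives the second part of (3.2). □

**Remark 1** Both inequalities in (2.1) hold strictly with $V_j$ in place of $x_{j+1}$, so step 5 is well defined. Thus (2.1) holds in both cases. Consequently $x_j,V_j\in S_0$, and

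$$\|g_j\|\le2r_j,\qquad\kappa_j\le K(\|g_j\|/2).\tag{3.3}$$

**Theorem 1** *Under Assumption 1, every run of Algorithm 1 either stops at a stationary point or satisfies $\lim_{j\to\infty}\|g_j\|=0$.*

*Proof* By (2.1), $\sum_j\alpha_j|g_j^Td_j|<\infty$. Suppose that $\|g_j\|\ge\epsilon>0$ on an infinite set $J$. On $J$ we have $\kappa_j\le\kappa:=K(\epsilon/2)$, so (3.1) gives $s_j\to0$ and $\alpha_j\to0$ along $J$. For large $j\in J$ it follows that $\alpha_j\ne\kappa_j$, and hence (1.4) holds. Then

$$\|y_j\|\|d_j\|\ge(1-\zeta_2)|g_j^Td_j|\ge(1-\zeta_2)\epsilon\|d_j\|/\kappa.$$

This contradicts the uniform continuity of $g$ on $S_0$. □

Theorem 1 is a full-memory analogue of [13, Theorem 4.10]. We use it through the following consequence.

**Lemma 2** *Under Assumption 1, in an infinite run Case (b) occurs infinitely often, $r_j\to0$, and $\|x_{j+1}-x_j\|\to0$. If $b(j)$ is the last Case (b) index before $j$, then $\|x_j-V_{b(j)}\|\to0$.*

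*Proof* At level $r$, at most $N(r)+1$ consecutive iterations fall under Case (a). By (3.1) and (3.3), $\|s_j\|\le K(\|g_j\|/2)^2\|g_j\|\to0$. Hence $g(V_j)\to0$, $r_j\to0$ and $\|x_{j+1}-x_j\|\to0$. Finally,

$$\|x_j-V_{b(j)}\|\le\sigma(r_j)+2(N(r_j)+1)K(r_j)^2r_j\to0.\qquad\square$$

We now introduce a measure of the unstable part of a gradient. For $\tau>0$, define $\psi$ by

$$\psi(0)=0,\qquad\psi'(\lambda)=-\tau^{-1}\max\{0,\,1-|\lambda+2\tau|/\tau\}.$$

This function is $C^1$ and nonincreasing. It equals $1$ on $(-\infty,-3\tau]$ and $0$ on $[-\tau,\infty)$. For symmetric $A$ and $B\succ0$, choose eigenpairs with $Av_i=\lambda_iBv_i$ and $v_i^TBv_l=\delta_{il}$. Put

$$\Psi(A,B,p)=\|\psi(B^{-1/2}AB^{-1/2})B^{-1/2}p\|=\Big(\sum_i\psi(\lambda_i)^2(v_i^Tp)^2\Big)^{1/2}.\tag{3.4}$$

This is a seminorm in $p$. It is used only in the analysis.

**Lemma 3** *Let $B\in\mathcal M(\kappa)$, and let $A,A'$ be symmetric. Then*

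$$\Psi(A,B,p)\le\kappa^{1/2}\|p\|,\qquad|\Psi(A,B,p)-\Psi(A',B,p)|\le\kappa^{3/2}\tau^{-1}\|A-A'\|\|p\|.\tag{3.5}$$

*If $\lambda_{\min}(A)\le-\gamma<0$ and $\tau=\gamma/(3\kappa)$, there is a vector $v$ such that*

$$\|v\|\ge\kappa^{-1/2},\qquad\|Av\|\ge\gamma\kappa^{-3/2},\qquad\Psi(A,B,p)\ge|v^Tp|\ \text{ for all }p.\tag{3.6}$$

*Proof* The first bound follows from $0\le\psi\le1$. For the second we use a standard Fourier argument. Since $\psi'$ is a triangle function,

$$\psi'(\lambda)=\int e^{\mathrm i\omega\lambda}k(\omega)\,d\omega,\qquad k(\omega)=-\frac{e^{2\mathrm i\omega\tau}}{2\pi}\Big(\frac{\sin(\omega\tau/2)}{\omega\tau/2}\Big)^2,\qquad\int|k|=\frac1\tau.$$

Thus $\psi(\lambda)=\int k(\omega)(e^{\mathrm i\omega\lambda}-1)/(\mathrm i\omega)\,d\omega$. For symmetric $X,Y$ we have $\|e^{\mathrm i\omega X}-e^{\mathrm i\omega Y}\|\le|\omega|\|X-Y\|$. Therefore $\|\psi(X)-\psi(Y)\|\le\|X-Y\|/\tau$, which proves (3.5).

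For (3.6), the least eigenvalue of the pair $(A,B)$ satisfies $\lambda_1\le-\gamma/\kappa=-3\tau$, so $\psi(\lambda_1)=1$. Take $v=v_1$. From $v^TBv=1$ we get $\|v\|\ge\kappa^{-1/2}$ and $\|Bv\|\ge\kappa^{-1/2}$, and $Av=\lambda_1Bv$ gives the bound on $\|Av\|$. □

The next lemma is the key to the paper. The growth factor in part (ii) does not depend on the step size.

**Lemma 4** *Let $A$ be symmetric, $B\succ0$, $p\ne0$ and $\alpha>0$. Put $s=-\alpha B^{-1}p$, $y=As$ and $p_+=p+y$.*

*(i) $\Psi(A,B,p_+)\ge(1+\alpha\tau)\Psi(A,B,p)$.*

*(ii) If $s^Ty>0$ and $A\preceq\Lambda B$ with $\Lambda\ge0$, then*

$$\Psi(A,\widehat B,p_+)^2\ge2^{\tau/(\tau+2\Lambda)}\,\Psi(A,B,p)^2.$$

*Proof* Part (i) follows from $v_i^Tp_+=(1-\alpha\lambda_i)v_i^Tp$, because only eigenvalues below $-\tau$ contribute to (3.4).

For part (ii), put $\chi=\psi^2$, $\beta=p^TB^{-1}p$ and $B(t)=B-tpp^T$. The Cauchy–Schwarz inequality gives $B(t)\succeq(1-t\beta)B$ for $0\le t\le1/\beta$. The endpoint

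$$B^\circ:=B(1/\beta)=B-\frac{Bss^TB}{s^TBs}$$

has kernel spanned by $s$. For $t<1/\beta$, let $F(t)=\Psi(A,B(t),p)^2$. The proof has three parts.

**The first part (the derivative of $F$).** Let $(\lambda_i,v_i)$ be the normalized eigenpairs of $(A,B(t))$, and put $w_i=(v_i^Tp)^2$ and $H=B(t)^{-1}$. Then

$$H'=Hpp^TH,\qquad p^T(HA)^kHp=\sum_i\lambda_i^kw_i,\qquad\sum_iw_i=\frac{\beta}{1-t\beta}.$$

Put $h(\lambda)=\lambda\chi(\lambda)$. Let $h[\lambda,\lambda']$ be its divided difference, with $h[\lambda,\lambda]=h'(\lambda)$. We claim the following identity of Daleckii–Krein type (compare [1, Chapter V]):

$$F'(t)=\sum_{i,l}w_iw_l\,h[\lambda_i,\lambda_l].\tag{3.7}$$

If $\chi$ is replaced by $\lambda^m$, then $F=p^T(HA)^mHp$, and the product rule gives

$$F'=\sum_{k=0}^m\big(p^T(HA)^kHp\big)\big(p^T(HA)^{m-k}Hp\big)=\sum_{i,l}w_iw_l\sum_{k=0}^m\lambda_i^k\lambda_l^{m-k}.$$

This is (3.7), which therefore holds for all polynomials. On a compact subinterval of $[0,1/\beta)$, the eigenvalues lie in a compact interval and $\sum_i w_i$ is bounded. Approximate $\chi$ there by polynomials in the $C^1$ norm. Both $F$ and the right side of (3.7) converge uniformly, which proves the claim.

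**The second part (growth of $F$).** For $\lambda\le\lambda'\le\Lambda'$ with $\Lambda'\ge0$, we have

$$h[\lambda,\lambda']\ge\frac{\tau}{\tau+\Lambda'}\,\chi(\lambda)=\frac{\tau}{\tau+\Lambda'}\max\{\chi(\lambda),\chi(\lambda')\}.\tag{3.8}$$

Indeed, both sides vanish if $\lambda\ge-\tau$. Suppose $\lambda<-\tau$.

- If $\lambda<\lambda'\le0$, then $\lambda'\chi(\lambda')\ge\lambda'\chi(\lambda)$, so $h[\lambda,\lambda']\ge\chi(\lambda)$. The case $\lambda'=\lambda$ follows by continuity.
- If $\lambda'>0$, then $h[\lambda,\lambda']=\chi(\lambda)|\lambda|/(|\lambda|+\lambda')$, which also gives (3.8).

By (3.7) and (3.8), $F$ is nondecreasing. For $t\le1/(2\beta)$, all eigenvalues are at most $2\Lambda$, and hence

$$F'(t)\ge\frac{\tau}{\tau+2\Lambda}\,\frac{\beta}{1-t\beta}\,F(t).$$

Integrating, we obtain $F(t)\ge2^{\tau/(\tau+2\Lambda)}F(0)$ for all $t\in[1/(2\beta),1/\beta)$.

**The third part (the limit $t\uparrow1/\beta$).** The matrix $A$ is positive on the kernel of $B^\circ\succeq0$. Hence $C^\circ=A+\mu B^\circ\succ0$ for some $\mu>0$, and $C(t)=A+\mu B(t)\succeq C^\circ$. Define

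$$\tilde\chi(\theta)=\chi(1/\theta-\mu)/\theta\quad(\theta>0),\qquad\tilde\chi(0)=0.$$

This function is continuous, since it vanishes on $[0,1/\mu]$. The pair $(B(t),C(t))$ has eigenvalues $1/(\lambda_i+\mu)$ and $C(t)$-orthonormal eigenvectors $v_i/\sqrt{\lambda_i+\mu}$. Therefore

$$F(t)=p^TC(t)^{-1/2}\,\tilde\chi\big(C(t)^{-1/2}B(t)C(t)^{-1/2}\big)\,C(t)^{-1/2}p.$$

The right side is continuous up to $t=1/\beta$.

The pair $(B^\circ,C^\circ)$ has the simple eigenvalue $0$ with eigenvector $s$. Let $(\theta_i,z_i)$ be its other $n-1$ eigenpairs, with $\theta_i>0$ and the $z_i$ orthonormal with respect to $C^\circ$. The limit of $F$ is $\sum_i\tilde\chi(\theta_i)(z_i^Tp)^2$.

Since $C^\circ s=y$, we have $z_i^Ty=0$. Thus $\widehat Bz_i=B^\circ z_i$ and $z_i^Tp_+=z_i^Tp$. The vectors $z_i/\sqrt{\theta_i}$ are therefore $\widehat B$-orthonormal eigenvectors of $(A,\widehat B)$, with eigenvalues $1/\theta_i-\mu$. The remaining eigenvector is $s$. Its eigenvalue is $1$, because $\widehat Bs=As$, and it contributes nothing to (3.4). The limit of $F$ is thus $\Psi(A,\widehat B,p_+)^2$, which proves (ii). □

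**Lemma 5** *Consider a basic step with bound $\kappa$ for $f\in C^2$. Suppose that, on the segment $[x,x_+]$, we have $\|\nabla^2f\|\le L$ with $L\ge1$, and that $\nabla^2f$ is Hölder continuous there with exponent $\nu\in(0,1]$ and constant $M$. Let $0<\tau\le L\kappa$ and $c=c_0\tau/(9\kappa)$. Then $c\le1$ and*

$$\Psi(\nabla^2f(x_+),B_+,p_+)\ge(1+c)\,\Psi(\nabla^2f(x),B,p)-4LM\kappa^6\tau^{-1}\|p\|^{1+\nu}.\tag{3.9}$$

*Proof* The bound $c\le1$ follows from $c_0\le1/L$, and (3.9) is trivial if $p=0$. Otherwise put $A=\int_0^1\nabla^2f(x+ts)\,dt$, so that $y=As$. We claim that

$$\Psi(A,B_+,p_+)\ge(1+c)\Psi(A,B,p).$$

If $B_+=B$, this follows from Lemma 4(i) and (3.2). If $B_+=\widehat B$, apply Lemma 4(ii) with $\Lambda=L\kappa$. The growth factor of $\Psi$ is then at least $2^{\tau/(6L\kappa)}\ge1+\tau/(9L\kappa)\ge1+c$.

The matrix $A$ differs from each endpoint Hessian by at most $M\|s\|^\nu\le M\kappa^2\|p\|^\nu$. By (3.5), replacing $A$ by these Hessians costs at most

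$$\kappa^{7/2}\tau^{-1}M\|p\|^\nu(2\|p\|+\|p_+\|).$$

Since $\|p_+\|\le(1+L\kappa^2)\|p\|$, inequality (3.9) follows. □

**Assumption 2** The function $\varphi$ is twice continuously differentiable, and $G$ is Hölder continuous on bounded sets.

**Remark 2** Under Assumptions 1 and 2, fix a closed ball containing all points within distance one of $S_0$. On this ball, let $L\ge1$ bound $\|G\|$, and let $\nu\in(0,1]$ and $M$ be a Hölder exponent and constant for $G$.

Let $\mathcal F_j$ be the $\sigma$-field of everything determined before $u_j$ is drawn. This includes $V_j$, $r_{j+1}$ and $B_{j+1}$. For $u$ uniform in the unit ball and a unit vector $w$, the density of $w^Tu$ is at most $\Gamma(\frac n2+1)/(\sqrt\pi\,\Gamma(\frac{n+1}2))\le\sqrt n$. Hence

$$\mathbb P(|a+w^Tu|\le\theta)\le2\sqrt n\,\theta\qquad(a\in\mathbb R,\ \theta>0).\tag{3.10}$$

**Lemma 6** *Under Assumptions 1 and 2, there is $\hat r>0$ such that $i=0$ in step 5 whenever $r_{j+1}\le\hat r$.*

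*Proof* Write $r=r_{j+1}$, and let $r$ be small. By (3.1) and (3.3),

$$\|g_j\|\le r\le(1+L\kappa_j^2)\|g_j\|\le\big(1+LK(\|g_j\|/2)^2\big)\|g_j\|\le\|g_j\|^{1/2}.$$

Hence $\kappa_j\le K(r^2/2)\le3K(r)$ and $\|g_j\|\ge r/(1+9LK(r)^2)$. By (1.3) and (3.2), $V_j$ satisfies the first inequality of (2.1) with a margin of at least a fixed positive multiple of $r^2/\ell(r)^6$.

A displacement of length at most $\sigma(r)$ raises $\varphi$ by at most $r\sigma(r)+L\sigma(r)^2/2=o(r^2/\ell(r)^6)$. The new gradient norm is at most $r+L\sigma(r)\le2r$. So (2.1) holds with $i=0$. □

**Lemma 7** *Let Assumptions 1 and 2 hold, and fix $\gamma\in(0,L]$. There is $\bar r>0$ with the following property. Suppose that iteration $j$ falls under Case (b), that $r:=r_{j+1}\le\bar r$, and that $\lambda_{\min}(G(V_j))\le-\gamma$. Then, with probability at least $1-2\sqrt n\,r^{\nu/4}$ conditional on $\mathcal F_j$, the next Case (b) index $j'$ exists and satisfies*

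$$j'-j\le\lceil\ell(r)^4\rceil,\qquad r_{j'+1}>2r,\qquad\|V_{j'}-V_j\|\le r^{1/2}.$$

*Proof* Write $\ell=\ell(r)$, $\kappa=K(r)$, $\sigma=\sigma(r)$, $\tau=\gamma/(3\kappa)$ and $A=G(V_j)$. All estimates below hold for $r\le\bar r$, with constants independent of $j$ and of the run. By Lemma 6, $x_{j+1}=V_j+\sigma u_j$, so

$$\|g_{j+1}-g(V_j)-\sigma Au_j\|\le M\sigma^{1+\nu}.$$

Take $v$ from (3.6) for the pair $(A,B_{j+1})$. By (3.10), with the stated probability,

$$|v^T(g(V_j)+\sigma Au_j)|\ge r^{\nu/4}\sigma\gamma\kappa^{-3/2}.$$

We work on this event. Put $\Psi_k=\Psi(G(x_k),B_k,g_k)$. Since $\sigma=r^{1+o(1)}$, Lemma 3 gives

$$\Psi_{j+1}\ge r^{\nu/4}\sigma\gamma\kappa^{-3/2}-O(r^{1+\nu}\ell^{5/2})\ge r^{1+\nu/2}.$$

Up to and including the next Case (b) iteration, we have $\kappa_k=\kappa$ and $\|g_k\|\le2r$. In (3.9), $c$ is a fixed positive multiple of $\ell^{-2}$, and the error term is $O(r^{1+\nu}\ell^7)\le\frac c2r^{1+\nu/2}$. So if $\Psi_k\ge r^{1+\nu/2}$, the basic step from $(x_k,B_k)$ produces a value of at least $(1+c/2)\Psi_k>0$. In particular, $g(V_k)\ne0$. If iteration $k$ falls under Case (a), this value is $\Psi_{k+1}$.

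Let $T=\lceil\ell^4\rceil$. If iterations $j+1,\dots,j+T$ all fell under Case (a), we would have

$$(1+c/2)^Tr^{1+\nu/2}\le\Psi_{j+T+1}\le2\kappa^{1/2}r.$$

This is impossible for small $r$, because $cT$ is of order $\ell^2$. Hence $j'\le j+T$.

At iteration $j'$ we have $m_{j'}<T\le N(r)$ and $g(V_{j'})\ne0$. So Case (b) is caused by $\|g(V_{j'})\|>2r$. Finally, $\|V_{j'}-V_j\|\le\sigma+2T\kappa^2r\le r^{1/2}$. □

**Theorem 2** *Let Assumptions 1 and 2 hold. For every $x_0$ with $g_0\ne0$ and every admissible step size rule, with probability one, Algorithm 1 either stops at a second-order stationary point or generates an infinite sequence all of whose accumulation points are second-order stationary.*

*Proof* The algorithm can stop only after a Case (b) iteration. The set $Z=\{x\mid g(x)=0,\ G(x)\ne0\}$ has Lebesgue measure zero, because near each of its points it lies in a $C^1$ hypersurface $\{\partial_k\varphi=0\}$. Each of the countably many candidates in step 5 has a conditional density. So the algorithm almost surely does not stop in $Z$, and at a terminal point $G=0$.

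For infinite runs, fix $\gamma\in(0,L]$ and put $Q(a)=(1-2^{-a})^{-1}$. Decrease $\bar r$ in Lemma 7 so that

$$2\sqrt n\,\bar r^{\nu/4}Q(\nu/4)\le\tfrac12,\qquad M\big(\bar r^{1/2}Q(1/2)\big)^\nu\le\gamma.\tag{3.11}$$

Call $j$ *critical* if it falls under Case (b), $r_{j+1}\le\bar r$, and $\lambda_{\min}(G(V_j))\le-2\gamma$.

Let $j=j_0$ be critical. Let $j_1<j_2<\cdots$ be the subsequent Case (b) indices, and put $\rho_i=r_{j_i+1}$. Regard each $j_i$ as a trial, which succeeds if the conclusion of Lemma 7 holds. Stop at the first failure, or as soon as $\rho_i>\bar r$.

The levels of the trials made are at most $\bar r$, and each exceeds twice the previous one. So there are finitely many trials, and on every path

$$\sum_{\text{trials made}}\rho_i^a\le\bar r^aQ(a)\qquad(a>0).$$

With $a=1/2$, this and (3.11) show that $\lambda_{\min}(G(V_{j_i}))\le-\gamma$ at every trial. Thus Lemma 7 applies to each of them. With $a=\nu/4$, we obtain

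$$\mathbb P(\text{some trial fails}\mid\mathcal F_j)\le\mathbb E\Big[\sum_{\text{trials made}}2\sqrt n\,\rho_i^{\nu/4}\,\Big|\,\mathcal F_j\Big]\le\frac12.$$

If no trial fails, a later level exceeds $\bar r$.

Let $\Omega_m$ be the event that $r_k\le\bar r$ for every $k>m$ for which $r_k$ is defined. We have shown that $\mathbb P(\Omega_m\mid\mathcal F_j)\le1/2$ whenever $j\ge m$ is critical. By Lévy's zero-one law, $\mathbb P(\Omega_m\mid\mathcal F_j)\to1$ almost surely on $\Omega_m$. By Lemma 2, every infinite run lies in some $\Omega_m$. Hence, almost surely, only finitely many indices are critical.

By Lemma 2 again, an accumulation point with $\lambda_{\min}(G)<-2\gamma$ would produce infinitely many critical indices. So almost surely there is none. Letting $\gamma$ run through a sequence tending to zero and using Theorem 1 completes the proof. □

We next show that the safeguards and displacements preserve fast local convergence. The matrix argument follows Byrd and Nocedal [2], and the last step follows Dennis and Moré [4].

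**Theorem 3** *Let Assumptions 1 and 2 hold, and suppose that $\alpha_j=1$ whenever this value satisfies (1.3) and (1.4). If an infinite run has an accumulation point $x^*$ with $G(x^*)\succ0$, then $x_j\to x^*$ Q-superlinearly. Moreover, $\alpha_j=1$ and $B_{j+1}=\widehat B_{j+1}$ for all large $j$.*

*Proof* The sequence is bounded and its steps tend to zero, so its accumulation set is connected. This set consists of stationary points, among which $x^*$ is isolated. Hence $x_j\to x^*$, and also $V_j\to x^*$.

Put $e_j=\varphi_j-\varphi(x^*)>0$ and $a_j=\ln(1/e_j)$. For large $j$, the quantities $e_j$, $\|g_j\|^2$ and $\|x_j-x^*\|^2$ are comparable. Also $\|V_j-x^*\|^2=O(e_j)$, and $\kappa_j=O(a_j)$ by (3.3). By (2.1) and (3.2), there is $c_1>0$ such that $e_{j+1}\le(1-c_1/a_j^2)e_j$. Thus $a_{j+1}^3\ge a_j^3+3c_1$. Consequently $\varepsilon_j:=e_j^{\nu/2}$ is summable, and with $G_*=G(x^*)$,

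$$\|y_j-G_*s_j\|=O(\varepsilon_j)\|s_j\|.\tag{3.12}$$

In particular, $s_j^Ty_j>0$ for large $j$.

Let $\Theta(B)=\operatorname{tr}(G_*^{-1}B)-\ln\det(G_*^{-1}B)$. Its sublevel sets are compact sets of positive definite matrices. Define

$$q_j=\frac{s_j^TB_js_j}{s_j^TG_*s_j},\qquad\beta_j=\frac{s_j^TB_jG_*^{-1}B_js_j}{s_j^TB_js_j},\qquad D_j=(\beta_j-q_j)+(q_j-1-\ln q_j).$$

Both terms of $D_j$ are nonnegative, the first by the Cauchy–Schwarz inequality. From (1.2), the identity $\det\widehat B=\det B\cdot s^Ty/(s^TBs)$, and (3.12), we get

$$\Theta(\widehat B_{j+1})=\Theta(B_j)-\beta_j+\ln q_j+\frac{y_j^TG_*^{-1}y_j}{s_j^Ty_j}-\ln\frac{s_j^Ty_j}{s_j^TG_*s_j}=\Theta(B_j)-D_j+O(\varepsilon_j).\tag{3.13}$$

Step 6 therefore gives $\Theta(B_{j+1})\le\max\{\Theta(B_j),\Theta(I)\}+O(\varepsilon_j)$. So $\Theta(B_j)$ and $\Theta(\widehat B_{j+1})$ are bounded for large $j$. Since $K(r_j)\to\infty$, eventually $B_{j+1}=\widehat B_{j+1}$.

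Summing (3.13) now shows that $D_j\to0$. Hence $q_j\to1$ and $\beta_j\to1$, and

$$\frac{\|G_*^{-1/2}(B_j-G_*)s_j\|^2}{s_j^TG_*s_j}=\beta_jq_j-2q_j+1\to0.$$

Thus $g_j=-G_*d_j+o(\|d_j\|)$, and Taylor expansion gives

$$g(x_j+d_j)=o(\|d_j\|),\qquad\varphi(x_j+d_j)-\varphi_j=\tfrac12g_j^Td_j+o(\|d_j\|^2).$$

Since $\zeta_1<1/2$ and $-g_j^Td_j$ is comparable to $\|d_j\|^2$, the unit step is eventually accepted. Then $\|V_j-x^*\|=o(\|x_j-x^*\|)$. In Case (b) we have $r_{j+1}=O(\|x_j-x^*\|)$, so the displacement has length at most $\sigma(r_{j+1})=o(\|x_j-x^*\|)$. In both cases, $\|x_{j+1}-x^*\|=o(\|x_j-x^*\|)$. □

## 4 Iteration complexity

When the accuracy $\epsilon$ is prescribed, Lemma 5 also gives a finite bound. For this purpose we use the same basic step with a fixed $\kappa$, and put the randomness into a small linear term of the objective. The division into rounds that either decrease the objective or remain localized follows [9].

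**Assumption 3** The function $\varphi\in C^2$ is bounded below. There are $L,M\ge1$ such that $\|G(x)\|\le L$ and $\|G(x)-G(x')\|\le M\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

---

**Algorithm 2** Finite version of AP-BFGS

**step 1:** Choose $z=x_0$, $\kappa\ge2$, $B\in\mathcal M(\kappa)$, $\epsilon\in(0,n^{-1/2}]$ and an integer $R\ge1$. Put $\eta=n^{1/4}\epsilon^{1/2}$, $T=\lceil1/\eta\rceil$ and $\delta_*=4\kappa^2\epsilon^2T/\zeta_1$.

**step 2 (a round):** Draw $\xi$ uniformly from the ball of radius $\epsilon$, independently of the past, and put $f(x)=\varphi(x)+\xi^Tx$. Starting from $(z,B)$, perform $T$ basic steps for $f$ with bound $\kappa$. Denote the points by $z_0=z,\dots,z_T$.

**step 3:** If $f(z_0)-f(z_T)\ge\delta_*$, the round succeeds. Replace $(z,B)$ by the final point and matrix, and go to step 2.

**step 4:** Otherwise the round fails, and $(z,B)$ is kept. If $R$ consecutive rounds have failed, return a point $\bar x\in\{z_0,\dots,z_{T-1}\}$ with least $\|\nabla f\|$. Otherwise go to step 2.

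---

**Theorem 4** *Let Assumption 3 hold, and put $\Delta=\varphi(x_0)-\inf\varphi$. There is a constant $C$, depending only on $L,M,\kappa,\zeta_1,\zeta_2$, with the following properties. For every admissible step size rule, Algorithm 2 stops after at most $R(2\epsilon^{-1/2}+\Delta\epsilon^{-2})$ basic steps, and $\|g(\bar x)\|\le C\epsilon$. With probability at least $1-(1+\Delta\epsilon^{-2})2^{-R}$,*

$$\lambda_{\min}(G(\bar x))\ge-C\,n^{1/4}\epsilon^{1/2}\ln(2n/\epsilon).$$

*Proof* The constants $C_1,C_2,\dots$ below depend only on the listed quantities. Note that $\eta\le1$ and $1/\eta\le T\le2/\eta\le2\epsilon^{-1/2}$. In a round, put $p_k=\nabla f(z_k)$ and $\delta=f(z_0)-f(z_T)$. Summing (1.3) and using Lemma 1 gives

$$\sum_{k<T}\|p_k\|^2\le\frac{\kappa^2\delta}{\zeta_1c_0},\qquad\max_{k\le T}\|z_k-z\|\le\kappa\sqrt{T\delta/\zeta_1}.\tag{4.1}$$

**The first part (termination).** In a successful round, (4.1) gives $|\xi^T(z_T-z)|\le\frac12\sqrt{\delta_*\delta}\le\delta/2$. So $\varphi$ decreases by at least $\delta_*/2$. The pair $(z,B)$ therefore takes at most $1+2\Delta/\delta_*\le1+\Delta\epsilon^{-2}$ successive values, and at most $R$ rounds start from each. The number of basic steps is at most $RT(1+2\Delta/\delta_*)\le R(T+\Delta\epsilon^{-2})$.

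In a failed round, (4.1) and $T\epsilon\le2\epsilon/\eta\le2\eta$ give

$$\sum_{k<T}\|p_k\|^2\le C_1T\epsilon^2,\qquad\max_{k\le T}\|z_k-z\|\le C_1\eta.\tag{4.2}$$

In particular, $\|g(\bar x)\|\le(1+\sqrt{C_1})\epsilon$.

**The second part (curvature).** Let $\gamma=C_2\eta\ln(2n/\epsilon)$, where $C_2$ is chosen below. Suppose that $\lambda_{\min}(G(z))\le-\gamma$, which implies $\gamma\le L$. We show that a round from $(z,B)$ succeeds with conditional probability at least $1/2$.

Take $\tau=\gamma/(3\kappa)$, and let $\Psi_k$ be the value of $\Psi$ for $G(z_k)$, the $k$th matrix of the round, and $p_k$. Since $p_0=g(z)+\xi$, (3.6) and (3.10) give, with probability at least $1/2$,

$$\Psi_0\ge\frac{\epsilon}{4\sqrt{n\kappa}}.\tag{4.3}$$

Suppose that (4.3) holds and the round fails. By (4.2), the error terms of (3.9), with $\nu=1$, sum to at most

$$\frac{C_3T\epsilon^2}{\gamma}\le\frac{2C_3\,\epsilon}{C_2\sqrt n\,\ln(2n/\epsilon)},$$

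where $C_3$ does not depend on $C_2$. For large $C_2$ this is at most $\Psi_0/2$. Iterating (3.9) then gives $\Psi_T\ge(1+c)^T\Psi_0/2$.

On the other hand, (3.5) and (4.2) give

$$\Psi_T\le\kappa^{1/2}(1+L\kappa^2)\|p_{T-1}\|\le C_4\sqrt T\,\epsilon.$$

Since $c\le1$, it follows that

$$2^{cT}\le(1+c)^T\le C_5\sqrt{nT}\le C_5\,\frac{2n}\epsilon,$$

where $C_5$ does not depend on $C_2$. But $cT\ge c_0C_2\ln(2n/\epsilon)/(27\kappa^2)$ and $2n/\epsilon\ge2$. For large $C_2$ this is a contradiction, so (4.3) forces success.

Hence $R$ consecutive rounds fail at such a $z$ with probability at most $2^{-R}$. Take a union bound over the successive values of $(z,B)$. With the stated probability, the final $z$ satisfies $\lambda_{\min}(G(z))>-\gamma$. By (4.2), $\lambda_{\min}(G(\bar x))\ge-\gamma-MC_1\eta$. □

**Remark 3** Taking $R=\lceil\log_2((1+\Delta\epsilon^{-2})/\vartheta)\rceil$ gives failure probability at most $\vartheta\in(0,1)$, with $\tilde O(\epsilon^{-2})$ iterations. The algorithm does not need to know $L$ or $M$. The exponents of $\epsilon$ equal those of perturbed gradient descent [8]. That method has only logarithmic dependence on $n$, and its accelerated version [9] needs $\tilde O(\epsilon^{-7/4})$ iterations. Theorem 4 does not improve those bounds. Its contribution is a bound for BFGS steps under an arbitrary admissible line search.

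## 5 Applications for strict saddle problems

When no second-order stationary point is degenerate, the results of Section 3 need no hypothesis on the iterates.

**Corollary 1** *Let Assumptions 1 and 2 hold, and let the unit step be tried first, as in Theorem 3. Suppose that at every stationary point in $S_0$ the Hessian is positive definite or has a negative eigenvalue. Then, with probability one, Algorithm 1 converges Q-superlinearly to a strict local minimizer.*

*Proof* The proof of Theorem 2 shows that, almost surely, a terminal point has $G=0$. The hypothesis excludes this, so the run is almost surely infinite. By Theorem 2, an accumulation point has a positive semidefinite, and hence positive definite, Hessian. Theorem 3 now applies. □

As an example, consider the rank-one approximation problem

$$\min\ \varphi(x)=\tfrac14\|xx^T-W\|_F^2.$$

Here $W$ is symmetric, and its largest eigenvalue $\lambda_1>0$ is simple, with unit eigenvector $w_1$. The function is a coercive polynomial, with

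$$g(x)=\|x\|^2x-Wx,\qquad G(x)=\|x\|^2I+2xx^T-W.$$

At $\pm\sqrt{\lambda_1}w_1$ the Hessian is positive definite. Every other stationary point is orthogonal to $w_1$ and has $\|x\|^2<\lambda_1$, so $w_1^TG(x)w_1<0$. Corollary 1 therefore gives almost sure Q-superlinear convergence to a global minimizer from every nonstationary starting point. If a smaller positive eigenvalue of $W$ is repeated, its saddles form a sphere and have singular Hessians, and the conclusion is unchanged.

## 6 Conclusions and future works

We have strengthened the convergence guarantee of [21] by replacing its projection with a random displacement and safeguarding the step size and the matrix. For a bounded level set, AP-BFGS has the following properties: (i) its gradients tend to zero for every $C^1$ objective, without the three hypotheses listed in Section 2; (ii) for a locally Hölder continuous Hessian, almost surely all its accumulation points are second-order stationary; (iii) under the same smoothness, with the unit step tried first, it converges Q-superlinearly whenever an accumulation point has a positive definite Hessian. Under Assumption 3, its finite version has an $\tilde O(\epsilon^{-2})$ iteration bound for approximate second-order stationarity.

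These theorems concern Algorithms 1 and 2, and not the original projection method or the unmodified BFGS method. They do not exclude saddles with a positive semidefinite Hessian. The following points remain for future work: (i) whether the factor $n^{1/4}$ in Theorem 4 can be removed; (ii) whether Algorithm 1 itself satisfies a comparable bound; (iii) whether Lemma 4 has a limited memory analogue; (iv) the numerical performance of the two algorithms, which has not been tested here.
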